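\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Reward}{\mathcal{R}}
\newcommand{\Trans}{\mathcal{T}}
\newcommand{\MI}{\mathrm{MI}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Consistency by Telescoping:\\ A Short Proof for Dichotomy of Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Future-conditioned supervised learning trains a policy to imitate logged actions given a latent summary of the episode. The main theorem of \emph{dichotomy of control} (DoC; Yang et al., 2022) says that if the latent reveals nothing about the randomness of the environment, then the policy is \emph{consistent}: it earns the expected return that the data assign to the latent. The original proof matches two distributions over whole episodes, with a separate induction for episodes missing from the data. Its Markovian extension also needs an occupancy theorem and an auxiliary environment. In this work, we replace all of these steps with one: we average the policy's Bellman equation over the training data, where it telescopes. This proves each guarantee in a few lines. The history-dependent guarantee requires a factorization that the original proof uses but the original statement omits. We make it explicit, and show that the statement is false without it. The Markovian guarantee is proved as originally stated.
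\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) can be approached as supervised learning: label each logged episode with an outcome, train a policy to predict actions from the label, and ask for a good outcome at test time~\citep{chen2021}. In a stochastic environment, however, a good outcome may be due to luck that the policy cannot repeat~\citep{brandfonbrener2022,paster2022}. \citet{yang2022} address this with DoC, which learns a label $z$ under mutual information (MI) constraints that keep it from predicting rewards and transitions. Their main result (Theorem~4) is that the policy conditioned on $z$ then earns, in expectation, the mean return of the episodes labeled $z$. Their Theorem~7 is the counterpart for Markov policies.

The original proof reaches this equality of two numbers through an equality of two distributions. It shows that every episode is as likely in a rollout as in the data labeled $z$. Since the hypotheses only concern histories that occur in the data, a second argument, by induction and contradiction, is devoted to the episodes that do not. For Markov policies the two distributions can differ, and the proof continues through a theorem on state-action occupancies and a new environment whose actions contain rewards and next states.

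Our observation is that the distributions need not be compared. The true value function of the policy satisfies its Bellman equation at \emph{every} history, so we are free to choose where to evaluate it, and we choose the training data. There, the hypotheses say that the weights in the Bellman equation are the conditional probabilities of the data. At each step of a logged episode, the value therefore drops on average by the reward collected. It starts at the true value of the policy and ends at zero, which proves consistency. No hypothesis is ever needed at a history outside the data, and the argument applies equally to states in place of histories.

One point in the original statement needs correcting. Theorem~4 of \citet{yang2022} displays separate constraints on the reward and on the next state, whereas its proof also takes these two to be conditionally independent given the history, the action, and $z$. With the displayed hypotheses alone the theorem is false (Appendix~\ref{app:invalid}). We prove it under the hypotheses that the original proof uses, and show that whenever the omitted one fails, some choice of final reward breaks consistency. Theorem~7 needs no correction.

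\section{Related Work}

\paragraph{Consistency of Conditioned Policies.}
\citet{brandfonbrener2022} bound the gap between requested and achieved return in nearly deterministic environments. The closest result to DoC's is Theorem~2.1 in the revised version of \citet{paster2022}. For deterministic rewards and history-dependent policies, it shows that a trajectory statistic can be reliably achieved exactly when conditioning on it leaves the transitions unchanged. That argument, like the one of \citet{yang2022}, passes through the conditional distribution of whole trajectories. We know of no other proof of the DoC guarantees.

\paragraph{Markov Policies and Occupancies.}
In a Markov environment, the state-action marginals of any policy can be reproduced by a Markov policy~\citep{derman1966}. \citet{yang2022} use this result in the form of Theorem~5.5.1 of \citet{puterman2014}. To apply it, they must first realize the data labeled $z$ as the rollouts of some policy, which is the purpose of their auxiliary environment. Our proof needs neither the result nor the realization.

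\paragraph{Telescoping Bellman Equations.}
Summing one process's Bellman equation along the trajectories of another is a standard technique. It underlies the usual proofs of the simulation lemma~\citep{kearns2002} and the performance difference lemma~\citep{kakade2002}; see also \citet{xie2020} and \citet{foster2023}. We take the idea from this literature, without invoking any of its results. Our contribution is to apply it to data conditioned on a hindsight label, and to identify the hypothesis missing from the original statement.

\section{Preliminaries}

\paragraph{Environment Notation.}
We adopt the setting of \citet{yang2022}. An episode $\tau=(s_t,a_t,r_t)_{t=0}^H$ starts from a fixed state $s_0$ and has return $R(\tau)=r_0+\dots+r_H$. We append a constant terminal state $s_{H+1}$ and define histories by
\[
h_0=s_0,\qquad h_{t+1}=(h_t,a_t,r_t,s_{t+1}).
\]
Given $h_t,a_t$, the environment $\mdp$ draws $r_t\sim\Reward(\cdot|h_t,a_t)$ and $s_{t+1}\sim\Trans(\cdot|h_t,a_t)$ independently. We write the proofs for discrete variables and bounded rewards. Neither restriction is needed, as explained in Appendix~\ref{app:main}.

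\paragraph{Learning a Policy in DoC.}
DoC learns an encoder $q(z|\tau)$, a policy $\pi_z(a|h)=\pi(a|h,z)$, and a return predictor $V(z)$ from a distribution $\Dset$ of episodes. The expected return of running $\pi_z$ in $\mdp$ is denoted $V_\mdp(\pi_z)$. The symbols $\Pr$, $\E$ and $\MI$ \emph{always refer to the training data}, that is, to $\tau\sim\Dset$ and $z\sim q(\cdot|\tau)$. When $t$ is understood, we shorten $\Pr[r_t=r,\,s_{t+1}=s'\mid h_t=h,\,a_t=a,\,z]$ to $\Pr[r,s'|h,a,z]$, and similarly for other probabilities. As in the original proofs, each hypothesis is imposed at every timestep, wherever its conditioning event has positive probability. Policies may depend on $t$.

\paragraph{Mutual Information.}
MI is the KL divergence between a joint distribution and the product of its marginals, so it vanishes exactly when the variables are independent~\citep[Theorem~2.6.3]{cover2006}. Apart from elementary conditioning, this is the only fact we use.

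\section{Consistency Guarantees for Dichotomy of Control}

We number the statements in this section as in \citet{yang2022}.

\begin{definition}[Consistency]
The pair $\pi,V$ is \textbf{consistent} at $z$ if $V(z)=V_\mdp(\pi_z)$.
\end{definition}

\begin{assumption}[The data follow the environment]\label{ass:data}
$\Pr[r|h,a]=\Reward(r|h,a)$ and $\Pr[s'|h,a]=\Trans(s'|h,a)$.
\end{assumption}

\begin{assumption}[Exact learning]\label{ass:bayes}
$V(z)=\E[R(\tau)\mid z]$ and $\pi_z(a|h)=\Pr[a|h,z]$.
\end{assumption}

The original proof also uses the factorization
\begin{equation}\label{eq:F}
\Pr[r,s'|h,a,z]=\Pr[r|h,a,z]\,\Pr[s'|h,a,z],\tag{F}
\end{equation}
which enters through the first display in the proof of Lemma~9 of \citet{yang2022}. We include it in the statement.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:bayes} hold, and let
\begin{equation}\label{eq:mi}
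\MI(r_t;z\mid h_t,a_t)=\MI(s_{t+1};z\mid h_t,a_t)=0\quad\text{for all }t.
\end{equation}
Then $\pi,V$ are consistent at every $z$ of positive probability at which \eqref{eq:F} holds.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

Condition~\eqref{eq:F} is automatic if rewards or transitions are deterministic. It is also automatic if Assumption~\ref{ass:data} and the MI constraint are read as conditions on the \emph{pair} $(r_t,s_{t+1})$, because then $\Pr[r,s'|h,a,z]=\Pr[r,s'|h,a]=\Reward(r|h,a)\Trans(s'|h,a)$. Under that reading, Theorem~\ref{thm:main} is the original theorem with nothing added. The reading is a natural one, since the practical DoC objective penalizes information about the pair.

\paragraph{Consistency in Markovian environments.}
When the environment and the policy depend only on the current state, the separate constraints suffice, and they need only be conditioned on the current state and action.

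\begin{assumption}[Markov environment]\label{ass:markov}
$\Reward(\cdot|h_t,a_t)=\Reward(\cdot|s_t,a_t)$ and $\Trans(\cdot|h_t,a_t)=\Trans(\cdot|s_t,a_t)$ for all $h_t,a_t$.
\end{assumption}

\begin{assumption}[Exact learning of a Markov policy]\label{ass:bayes2}
The policy is Markov, with $\pi_z(a|s)=\Pr[a|s,z]$, and $V(z)=\E[R(\tau)\mid z]$.
\end{assumption}

\begin{theorem}\label{thm:markov}
Let Assumptions~\ref{ass:data}, \ref{ass:markov} and~\ref{ass:bayes2} hold, and let
\begin{equation}\label{eq:mi2}
\MI(r_t;z\mid s_t,a_t)=\MI(s_{t+1};z\mid s_t,a_t)=0\quad\text{for all }t.
\end{equation}
Then $\pi,V$ are consistent at every $z$ of positive probability.
\end{theorem}
The proof is in Appendix~\ref{app:markov}.

\section{Conclusion}

Both DoC guarantees follow from the fact that the training data, conditioned on $z$, satisfy the Bellman equation of $\pi_z$. This view also explains the difference between them. A Markov value function depends on the next state alone, so rewards and transitions can be constrained separately. A history-dependent value function can depend on the two together, so the constraint should be placed on the pair. Like the original results, ours assume exact learning and do not address finite samples.

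\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $v_t(h)$ be the expected value of $r_t+\dots+r_H$ when $\pi_z$ is run in $\mdp$ from history $h$ at time $t$, and let $v_{H+1}=0$. Conditioning on the first step of this run gives the Bellman equation
\begin{equation}\label{eq:bellman}
v_t(h)=\sum_{a,r,s'}\pi_z(a|h)\,\Reward(r|h,a)\,\Trans(s'|h,a)\,\big[r+v_{t+1}(h,a,r,s')\big].
\end{equation}
Take $h$ with $\Pr[h|z]>0$. Then $\pi_z(a|h)=\Pr[a|h,z]$ by Assumption~\ref{ass:bayes}. For each $a$ of nonzero weight, Assumption~\ref{ass:data}, the constraints~\eqref{eq:mi}, and~\eqref{eq:F} give in turn
\[
\Reward(r|h,a)\,\Trans(s'|h,a)=\Pr[r|h,a]\Pr[s'|h,a]=\Pr[r|h,a,z]\Pr[s'|h,a,z]=\Pr[r,s'|h,a,z].
\]
So on the data, \eqref{eq:bellman} reads
\begin{equation}\label{eq:step}
v_t(h_t)=\E\big[r_t+v_{t+1}(h_{t+1})\mid h_t,z\big].
\end{equation}
Applying this for $t=0,\dots,H$ with the law of total expectation,
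\begin{equation}\label{eq:telescope}
V_\mdp(\pi_z)=v_0(s_0)=\E[r_0+v_1(h_1)\mid z]=\dots=\E[r_0+\dots+r_H\mid z]=V(z),
\end{equation}
where the last equality is Assumption~\ref{ass:bayes}. \qed

\paragraph{Unbounded rewards and continuous spaces.}
The proof never subtracts. It therefore remains valid, with values in $[0,\infty]$, if the summands $r_t$ are replaced by any nonnegative functions of $h_{t+1}$. For unbounded rewards, take the last summand to be the positive or the negative part of $R(\tau)$, and the others to be zero. This shows that $V_\mdp(\pi_z)$ exists and equals $V(z)$ whenever the latter exists.

On standard Borel spaces, read sums as integrals and the hypotheses as almost-sure identities of conditional distributions. Equation~\eqref{eq:step} then holds almost surely, which is all that~\eqref{eq:telescope} uses. The conclusion holds for almost every $z$, and in particular for every $z$ of positive probability.

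\section{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

As $\pi_z$ and $\mdp$ are Markov, $v_t$ depends only on the current state, and~\eqref{eq:bellman} becomes
\[
v_t(s)=\sum_a\pi_z(a|s)\Big[\sum_r\Reward(r|s,a)\,r+\sum_{s'}\Trans(s'|s,a)\,v_{t+1}(s')\Big].
\]
Take $s$ with $\Pr[s_t=s\mid z]>0$. Then $\pi_z(a|s)=\Pr[a|s,z]$ by Assumption~\ref{ass:bayes2}, and for each $a$ of nonzero weight,
\[
\Reward(r|s,a)=\Pr[r|s,a]=\Pr[r|s,a,z],\qquad \Trans(s'|s,a)=\Pr[s'|s,a]=\Pr[s'|s,a,z].
\]
In each chain, the first equality is Assumption~\ref{ass:data} averaged over the histories ending in $s$, and the second is~\eqref{eq:mi2}. Hence $v_t(s_t)=\E[r_t+v_{t+1}(s_{t+1})\mid s_t,z]$, and~\eqref{eq:telescope} follows with $s_t$ in place of $h_t$. \qed

\medskip
Continuous spaces are treated as before. For unbounded rewards with finite means, apply the argument to the positive parts of the rewards, then to the negative parts, and subtract.

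\section{Invalidity of Theorem~\ref{thm:main} without the Factorization}\label{app:invalid}

Theorem~4 as displayed in \citet{yang2022} is Theorem~\ref{thm:main} above with~\eqref{eq:F} deleted. We refute that version using Bernstein's classical example of bits that are independent in pairs but not jointly.

\paragraph{Counter-example.}
Let $H=1$. The initial state has one action, which produces independent fair bits $r_0$ and $s_1$. In either state $s_1$, the agent chooses $a_1\in\{0,1\}$ and receives $r_1=a_1$. The data are collected by playing $a_1=r_0\oplus s_1$, where $\oplus$ is addition modulo $2$, so Assumption~\ref{ass:data} holds. The encoder outputs $z=a_1$ with probability $3/4$, and $z=1-a_1$ otherwise.

Given $r_0$ alone, or $s_1$ alone, $z$ is a fair bit. Moreover, $r_1$ is determined by $a_1$. Thus the constraints~\eqref{eq:mi} hold. All four pairs $(r_0,s_1)$ occur with each label, so Assumption~\ref{ass:bayes} forces $\pi_z$ to play $a_1=r_0\oplus s_1$ for both values of $z$. This policy has zero imitation loss, so $\pi,q$ even minimize that loss subject to~\eqref{eq:mi}. Nevertheless, at $z=1$,
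\[
V(1)=\tfrac12+\tfrac34=\tfrac54,\qquad V_\mdp(\pi_1)=\tfrac12+\tfrac12=1.
\]
The Markov policy fitted to the same data plays $a_1=1$ with probability $3/4$ when $z=1$. It earns $5/4$, as Theorem~\ref{thm:markov} predicts.

\medskip
The failure is not particular to this example. No condition weaker than~\eqref{eq:F} can restore the theorem while leaving the final reward arbitrary.

\begin{proposition}
Let the variables be discrete and the rewards bounded. Suppose that Assumptions~\ref{ass:data} and~\ref{ass:bayes} and the constraints~\eqref{eq:mi} hold, but that~\eqref{eq:F} fails at some $z$ of positive probability. Then one can change the final reward and refit $V$, keeping $\pi$ and the joint distribution of $h_H$, $a_H$ and the label, so that the same hypotheses hold and consistency fails at $z$.
\end{proposition}

\begin{proof}
Since $s_{H+1}$ is constant, \eqref{eq:F} fails at some $t<H$. In a rollout of $\pi_z$, by contrast, $r_t$ and $s_{t+1}$ are independent given $h_t,a_t$. All of these variables are part of $h_H$, so some value $h^*$ of $h_H$ has different probabilities in a rollout and in the data labeled $z$.

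Replace $r_H$ by $c\cdot\mathbf{1}[h_H=h^*]$ in both $\mdp$ and $\Dset$, and let the encoder draw the label from its original conditional distribution given $h_H,a_H$. The joint distribution of $h_H$, $a_H$ and the label is unchanged. Hence $\pi$ still satisfies Assumption~\ref{ass:bayes}, and Assumption~\ref{ass:data} and~\eqref{eq:mi} still hold before time $H$. They hold at time $H$ because the new reward is a function of $h_H$. After refitting $V$, the gap $V(z)-V_\mdp(\pi_z)$ is an affine function of $c$ with nonzero slope, so it is nonzero at $c=0$ or at $c=1$.
\end{proof}

\end{document}
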